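# Stochastic generalized equations without enlargement: a sharp condition on singular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal E$ be the expectation of an integrably bounded, upper semicontinuous, convex valued random multifunction on a convex compact set $\mathcal X\subset\mathbb R^n$. We ask whether a sample can produce points at which the residual of $0\in\mathcal E(x)+\mathcal N_{\mathcal X}(x)$ tends to zero. We prove that it can, with neither monotonicity nor a potential, under the following condition: for each $k$, the set where the sum of $n$ realizations and the normal cone has dimension at least $k$ has $\sigma$-finite $(n-k)$-dimensional Hausdorff measure. If any one of these $n$ requirements is relaxed to a smaller Hausdorff gauge, no estimator succeeds for all distributions. The same impossibility occurs in a two-player game with convex costs. For uniformly bounded multifunctions on a fixed $\mathcal X$ that are monotone up to an error $\eta$ at distances at most $r$, we obtain from $N$ observations a residual of order $\eta+\sqrt{\log(2+1/r)/N}$.

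*Keywords:* Random sets; Set-valued mappings; Uniform LLN; Generalized equations; Topological dimension; Hausdorff measure; Stochastic Nash equilibrium

## 1. Introduction

Optimality conditions of nonsmooth stochastic programs, stochastic variational inequalities and equilibrium conditions of games with random costs all have the form
$$0\in\mathcal E(x)+\mathcal N_{\mathcal X}(x),\tag{1.1}$$
where $\mathcal E(x)=\mathbb E[\mathcal A(x,\xi)]$ is the expectation of a random multifunction and $\mathcal N_{\mathcal X}(x)$ is the normal cone to a convex compact set $\mathcal X\subset\mathbb R^n$. For upper semicontinuous $\mathcal A$, Shapiro and Xu [12] made the Artstein–Vitale Law of Large Numbers (LLN) [4] uniform in $x$, at the price of enlarging one side over balls of radius $r>0$. Their law shows that solutions of the sample average equation approach the solution set of (1.1). It does not show that the *residual*
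$$R(x):=\operatorname{dist}\big(0,\mathcal E(x)+\mathcal N_{\mathcal X}(x)\big)$$
is small at these points, because $\mathcal E$ may jump. For instance, if $\mathcal E$ is the subdifferential of $|x-\theta|$ with $\theta\in\mathcal X$, then $R(x)=1$ for all $x\ne\theta$.

Small residuals would follow from the law with $r=0$, which was left open in [12, Remark 2]. The half of it needed here holds when $\mathcal E$ is continuous [12, Theorem 3]. The full law holds under separability, Vapnik–Chervonenkis or definability assumptions [11,14,16]. In general it is false: Tian and Royset [15] disproved it even for subdifferentials of convex functions of two variables. Areces, Duchi and Sommers [2] then showed that for *maximal monotone* mappings a randomized estimator still drives the residual to zero. In [3] they obtained the rate $\sqrt{n/N}$ for bounded monotone mappings.

We study the question for general upper semicontinuous multifunctions.

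- Theorem 2 gives an estimator with vanishing residual under a condition on the size of the sets where the values have dimension at least $k$.
- Theorem 3 shows that, for every $k$, this condition is the best possible in the scale of Hausdorff measures.
- Theorem 5 gives a finite sample bound for bounded mappings that are only locally and approximately monotone.
- Theorem 6 shows that the conclusion of [2] does not extend from convex minimization to Nash equilibria, even for two players with convex costs.

Two ideas come from [2]: guessing candidates and checking them on further observations, and looking for $k$-dimensional values over an $(n-k)$-dimensional set. There the latter rests on the Minty parametrization of a monotone graph. Here it is replaced by Kakutani's theorem and classical dimension theory. Our counterexamples use random digits, as in [15], but they apply to all estimators. The results are statistical, and no computational efficiency is claimed.

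Throughout, $\mathcal B$ is the closed Euclidean unit ball, $B_r(x):=x+r\mathcal B$ and $\|A\|:=\sup_{a\in A}\|a\|$. We write $\mathbb D(A,A'):=\sup_{a\in A}\operatorname{dist}(a,A')$, and $\mathbb H$ for the Hausdorff metric on the space $\mathfrak C_n$ of nonempty *convex* compact subsets of $\mathbb R^n$. By $\dim$ we mean topological dimension, with $\dim\emptyset=-1$. For a convex set this is the dimension of its affine hull. The $s$-dimensional Hausdorff measure is $\mathcal H^s$, so $\mathcal H^0$ counts points. A *gauge* is a positive nondecreasing function $h$ on $(0,\infty)$, and $\mathcal H^h$ is the Hausdorff measure in which a covering ball of radius $t$ costs $h(t)$.

## 2. Uniform LLN on finite random sets and its sharpness

Let $\mathcal X\subset\mathbb R^n$ be nonempty, convex and compact. Let $\xi,\xi_1,\xi_2,\dots$ be iid with distribution $P$ on a Polish space $\Xi$. Our standing assumption is:

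**(A)** The mapping $\mathcal A:\mathcal X\times\Xi\to\mathfrak C_n$ is Borel, each $\mathcal A(\cdot,\xi)$ is upper semicontinuous, and $\|\mathcal A(x,\xi)\|\le\kappa(\xi)$ for all $(x,\xi)$, where $\mathbb E[\kappa(\xi)]<\infty$.

Let $\mathcal E(x)$ be the set of expectations of measurable selections of $\mathcal A(x,\cdot)$, and put
$$\mathcal S_N(x):=N^{-1}\sum_{i=1}^N\mathcal A(x,\xi_i),\qquad R_N(x):=\operatorname{dist}\big(0,\mathcal S_N(x)+\mathcal N_{\mathcal X}(x)\big).$$
A superscript $r$ on a multifunction denotes the union of its values over $B_r(x)\cap\mathcal X$. We recall [12, Theorem 2].

**Theorem 1.** *Under* (A), *the mapping $\mathcal E:\mathcal X\to\mathfrak C_n$ is upper semicontinuous. For every $r>0$, both $\sup_x\mathbb D(\mathcal S_N(x),\mathcal E^r(x))$ and $\sup_x\mathbb D(\mathcal E(x),\mathcal S^r_N(x))$ tend to zero w.p. 1.*

An *estimator* is an $\mathcal X$-valued universally measurable function of $\xi_1,\dots,\xi_N$ and of independent auxiliary random variables. It may depend on $\mathcal A$ and $\mathcal X$, but not on $P$. Define
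$$\mathcal G(x):=\sum_{i=1}^n\mathcal A(x,\xi_i)+\mathcal N_{\mathcal X}(x),\qquad Z_k:=\{x\in\mathcal X:\dim\mathcal G(x)\ge k\}.$$
The number of observations in $\mathcal G$ equals the dimension $n$. Our condition on the *singular sets* $Z_k$ is:

**(S)** W.p. 1, for each $k=1,\dots,n$, the set $Z_k$ has $\sigma$-finite $\mathcal H^{n-k}$ measure.

The following is our main result.

**Theorem 2.** *There are finite random sets $\mathcal X_N\subset\mathcal X$, $N\ge n$, built from $\xi_1,\dots,\xi_N$ and auxiliary randomization by a rule not depending on $P$, with the following property. If* (A) *and* (S) *hold, then w.p. 1*
$$\max_{x\in\mathcal X_N}\mathbb H\big(\mathcal S_N(x),\mathcal E(x)\big)\to0\quad\text{and}\quad\min_{x\in\mathcal X_N}R(x)\to0.\tag{2.1}$$
*Consequently, the estimator $\hat x_N$ that minimizes $R_N$ over $\mathcal X_N$ satisfies*
$$R(\hat x_N)\to0\quad\text{w.p. 1 as }N\to\infty.\tag{2.2}$$
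*If $\kappa$ is bounded, then for each $\varepsilon>0$ there are $C,c>0$, depending on the problem and on $P$, such that $\Pr\{R(\hat x_N)>\varepsilon\}\le Ce^{-cN}$.*

The proof rests on two lemmas. The first uses the following facts about a compact metric space $Y$; see [7, Chapters III and VI].

- **(D1)** A finite union of closed subsets of dimension at most $m$ has dimension at most $m$.
- **(D2)** Let $m\ge0$, and let $Y$ be covered by closed sets of dimension at most $m$. If each of these sets has arbitrarily small open neighborhoods with boundaries of dimension at most $m-1$, then $\dim Y\le m$. (This is the lemma behind Hurewicz's theorem on mappings that lower dimension.)
- **(D3)** If $\dim Y<n$, then every continuous map $Y\to\mathbb R^n$ is a uniform limit of continuous maps without zeros.

Given sets $T_1,\dots,T_n\subset\mathbb R$, a *grid flat of dimension $k$* is an affine subspace obtained by fixing $n-k$ of the coordinates $x_j$ at values in the respective sets $T_j$.

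**Lemma 1.** *Suppose* (A) *holds and $T_1,\dots,T_n$ are dense in $\mathbb R$. For every $\varepsilon>0$ there are $k\in\{0,\dots,n\}$, a grid flat $L$ of dimension $k$, and a point $x\in L\cap\mathcal X$ such that*
$$R(x)\le\varepsilon,\qquad\dim\big(\mathcal E(x)+\mathcal N_{\mathcal X}(x)\big)\ge k.$$

**Proof.** Consider the compact set
$$G:=\{(x,v):x\in\mathcal X,\ v\in\mathcal E(x)+\mathcal N_{\mathcal X}(x),\ \|v\|\le\varepsilon\},$$
and write $G_L:=G\cap(L\times\mathbb R^n)$ for $L\subset\mathbb R^n$. Suppose the lemma fails. Then $\dim G_{\{x\}}\le k-1$ whenever $x$ lies on a grid flat of dimension $k$.

We show by induction that $\dim G_L\le k-1$ for every grid flat $L$ of dimension $k$. For $k=0$ this is the preceding statement. Let $k\ge1$. The closed fibers $G_{\{x\}}$, $x\in L$, cover $G_L$ and have dimension at most $k-1$. By compactness, every neighborhood of $G_{\{x\}}$ in $G_L$ contains $G_Q$ for all sufficiently small relatively open boxes $Q\subset L$ around $x$. Choose the endpoints of $Q$ in the sets $T_j$. Then the boundary of $G_Q$ lies in the union of $2k$ closed sets $G_{L'}$, where each $L'$ is a grid flat of dimension $k-1$. By induction and (D1), this boundary has dimension at most $k-2$. Now (D2) gives $\dim G_L\le k-1$.

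Taking $L=\mathbb R^n$ gives $\dim G<n$. Apply (D3) to the map $(x,v)\mapsto v$. We obtain a continuous $g:G\to\varepsilon\mathcal B$ with $g(x,v)\ne v$ on $G$. Extend $g$ to a continuous map $\mathcal X\times\varepsilon\mathcal B\to\varepsilon\mathcal B$, and let $\Pi$ be the projection onto $\mathcal X$. By Kakutani's theorem, the multifunction
$$(x,a,v)\mapsto\{\Pi(x+v-a)\}\times\mathcal E(x)\times\{g(x,v)\}\tag{2.3}$$
has a fixed point in $\mathcal X\times\mathbb E[\kappa]\mathcal B\times\varepsilon\mathcal B$. At this point $a\in\mathcal E(x)$ and $v-a\in\mathcal N_{\mathcal X}(x)$, so $(x,v)\in G$. But also $v=g(x,v)$, a contradiction. □

With a constant $g$, the same fixed point argument shows that $v\in\mathcal E(x)+\mathcal N_Y(x)$ has a solution $x\in Y$ for every $v$ and every nonempty convex compact $Y\subset\mathcal X$. This applies to sample averages as well.

The second lemma says that $n$ observations suffice to guess an approximate solution with positive probability. It uses Eilenberg's inequality [6, 2.10.25]: for a Lipschitz map $\pi$ between Euclidean spaces and any set $Z$,
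$$\int^*\mathcal H^{l}\big(Z\cap\pi^{-1}(t)\big)\,d\mathcal H^m(t)\le C(\pi,l,m)\,\mathcal H^{l+m}(Z).\tag{2.4}$$

**Lemma 2.** *There is an estimator $y$ based on $\xi_1,\dots,\xi_n$ such that, whenever* (A) *and* (S) *hold, $\Pr\{R(y)\le\varepsilon\}>0$ for every $\varepsilon>0$.*

**Proof.** *Step 1: listing a countable compact set.* Fix $x_0\in\mathcal X$. For compact $K\subset\mathcal X$, let $K^{(\alpha)}$ be its Cantor–Bendixson derivatives. For an open ball $V$ with rational center and radius, put $\varphi_V(K):=x$ if $K$ is countable and $K^{(\alpha)}\cap V=\{x\}$ for some $\alpha$. Otherwise put $\varphi_V(K):=x_0$. This is unambiguous because the derivatives decrease. Every point of a countable compact $K$ is isolated in some derivative, and so equals $\varphi_V(K)$ for some $V$.

The countable compact sets form a coanalytic, hence universally measurable, family. Each map $K\mapsto K^{(\alpha)}$ with countable $\alpha$ is Borel. On any Borel family of countable compact sets, a single countable $\alpha$ makes all the derivatives empty [8, Sections 27, 34 and 35]. Thus $\varphi_V$ is Borel on each such family and constant on the uncountable sets. It is therefore universally measurable.

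*Step 2: the estimator.* Let $\tau=(\tau_{ji})_{j\le n,\,i\ge1}$ be independent standard normal variables, and let $T_j:=\{\tau_{ji}:i\ge1\}$. These sets are dense w.p. 1. Label each grid flat by the indices of the variables $\tau_{ji}$ defining it. For a grid flat $L$ of dimension $k$ and an integer $m\ge1$, put
$$K_{L,m}:=\{x\in L\cap\mathcal X:\ \mathcal G(x)\cap m\mathcal B\text{ contains a }k\text{-simplex of }k\text{-volume}\ge1/m\},$$
where a $0$-simplex has volume one. Since $\mathcal G$ has a closed graph, $K_{L,m}$ is compact. Also $\bigcup_mK_{L,m}=L\cap Z_k$.

The set $K_{L,m}$ is a Borel function of $(\tau,\xi_1,\dots,\xi_n)$. Indeed, the tuples consisting of $x$ and the vertices of an admissible simplex form the compact sections of a Borel set, and such sections depend on the parameter in a Borel way [8, Theorem 28.8].

Choose the label of $L$, the integer $m$ and the ball $V$ at random, independently of everything else, giving each of the countably many triples positive probability. Set $y:=\varphi_V(K_{L,m})$.

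*Step 3: all $K_{L,m}$ are countable w.p. 1.* This is trivial for $k=0$ and is contained in (S) for $k=n$. Let $0<k<n$, and let $\pi$ be the projection onto the $n-k$ fixed coordinates. Apply (2.4) with $l=0$ to each piece of $Z_k$ of finite $\mathcal H^{n-k}$ measure. It shows that $Z_k\cap\pi^{-1}(t)$ is countable for almost every $t\in\mathbb R^{n-k}$. The fixed coordinates of $L$ have a joint density and are independent of $Z_k$. Fubini's theorem gives the claim.

*Step 4: the sample sees the dimension.* Fix $x\in\mathcal X$ with $\dim(\mathcal E(x)+\mathcal N_{\mathcal X}(x))\ge k$. Let $W_i$ be the linear span of $\mathcal N_{\mathcal X}(x)$ and of the sets $\mathcal A(x,\xi_l)-\mathcal A(x,\xi_l)$, $l\le i$. Then $\dim\mathcal G(x)=\dim W_n$.

Suppose a fixed subspace contains $\mathcal N_{\mathcal X}(x)$ and contains $\mathcal A(x,\xi)-\mathcal A(x,\xi)$ for a.e. $\xi$. Then it contains $\mathcal E(x)-\mathcal E(x)$, so its dimension is at least $k$. Hence, whenever $\dim W_i<k$, the conditional probability that $W_{i+1}\ne W_i$ is positive. It follows that $\Pr\{x\in Z_k\}>0$.

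Finally, fix a value of $\tau$ for which the $T_j$ are dense and Step 3 holds for almost every sample. Lemma 1 supplies $k$, $L$ and $x$, none of which depends on the sample. By Step 4, with positive probability $x\in K_{L,m}$ for some $m$. By Steps 1 and 3, we then have $x=\varphi_V(K_{L,m})$ for some $V$. Integrating over $\tau$, we find that with positive probability some triple yields a point of residual at most $\varepsilon$. Since there are countably many triples, one fixed triple does so with positive probability. □

**Proof of Theorem 2.** Split the sample into consecutive blocks of size $n$. Let $y_b$ be the estimator of Lemma 2 computed from block $b$, with fresh auxiliary variables. Put $\mathcal X_N:=\{y_b:b\le N/n\}$, and break ties in the definition of $\hat x_N$ by the smallest $b$. With $p_\varepsilon:=\Pr\{R(y_1)\le\varepsilon\}>0$, we have
$$\Pr\Big\{\min_{x\in\mathcal X_N}R(x)>\varepsilon\Big\}=(1-p_\varepsilon)^{\lfloor N/n\rfloor}.\tag{2.5}$$
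This proves the second limit in (2.1).

For the first, fix $M,\delta>0$ and a finite $(\delta/M)$-net $\Lambda$ of the unit sphere. Put
$$\sigma(x,\xi,u):=\mathbf 1_{\{\kappa(\xi)\le M\}}\max_{a\in\mathcal A(x,\xi)}\langle a,u\rangle,\qquad\kappa_M:=\kappa\mathbf 1_{\{\kappa>M\}}.$$
Expressing $\mathbb H$ through support functions gives
$$\mathbb H\big(\mathcal S_N(x),\mathcal E(x)\big)\le\max_{u\in\Lambda}\Big|\frac1N\sum_{i=1}^N\sigma(x,\xi_i,u)-\mathbb E\sigma(x,\xi,u)\Big|+2\delta+\frac1N\sum_{i=1}^N\kappa_M(\xi_i)+\mathbb E\kappa_M.$$
The point $y_b$ is independent of the observations outside its block, and the block contributes at most $2nM/N$ to the first term. By Hoeffding's inequality, the probability that this term exceeds $\delta+2nM/N$ at some point of $\mathcal X_N$ is at most
$$2N|\Lambda|\exp\big(-N\delta^2/(2M^2)\big).\tag{2.6}$$
By the Borel–Cantelli lemma and the scalar LLN, the upper limit of the maximum in (2.1) is at most $3\delta+2\mathbb E\kappa_M$ w.p. 1. Let $\delta\to0$ and $M\to\infty$ along sequences.

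Since $|R_N(x)-R(x)|\le\mathbb H(\mathcal S_N(x),\mathcal E(x))$, we have
$$R(\hat x_N)\le\min_{x\in\mathcal X_N}R(x)+2\max_{x\in\mathcal X_N}\mathbb H\big(\mathcal S_N(x),\mathcal E(x)\big),$$
which gives (2.2). If $\kappa\le M$, then $\kappa_M=0$, and (2.5) and (2.6) give the exponential bound. □

**Remark 1.** Condition (S) holds if the graph of $\mathcal G$ has $\sigma$-finite $\mathcal H^n$ measure w.p. 1. To see this, apply (2.4) to the projection $(x,v)\mapsto x$ with $l=k$ and $m=n-k$. Further examples are given in Section 3. The condition is not necessary for an individual problem: for a finitely supported $P$, the law with $r=0$ always holds. It is sharp in the sense of the next theorem.

**Theorem 3.** *Let $1\le k\le n$, and let $h$ be a gauge with $\liminf_{t\downarrow0}h(t)/t^{n-k}=0$. On $\mathcal X=[-3,3]^n$ there are a bounded multifunction $\mathcal A$ satisfying* (A) *and a family of distributions $P_\theta$ such that:*

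(a) *for all $\xi_1,\dots,\xi_n$, we have $\mathcal H^h(Z_k)=0$, and $Z_j$ has $\sigma$-finite $\mathcal H^{n-j}$ measure for every $j\ne k$;*

(b) *for every sequence of estimators $\hat x_N$ there is a $\theta$ such that, under $P_\theta$, w.p. 1 we have $R(\hat x_N)\ge1/2$ for all $N$.*

The example hides a number by erasing some of its digits. Take $\rho_1=1$ and $0<\rho_{j+1}\le\rho_j/100$. For $\theta\in\{0,1\}^{\mathbb N}$ put $t_\theta:=\sum_j\theta_j\rho_j\in[0,2]$. For $\xi\in\Xi:=\{0,1,*\}^{\mathbb N}$ put
$$K_\xi:=\{t_{\theta'}:\theta'_j=\xi(j)\text{ whenever }\xi(j)\ne*\}.$$
This compact set depends continuously on $\xi$. Under $P_\theta$ the digits $\xi(j)$ are independent, and $\xi(j)$ equals $*$ with probability $1/5$ and $\theta_j$ otherwise. In particular, $t_\theta\in K_\xi$ w.p. 1.

**Lemma 3.** (i) *For all $\theta$ and $d>0$, with $P_\theta$-probability at least $4/5$ the set $K_\xi$ contains no $t$ with $d/10<|t-t_\theta|\le2d$.*

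(ii) *For every sequence of real valued estimators $\hat t_N$ there is a $\theta$ such that, under $P_\theta$, w.p. 1 we have $\hat t_N\ne t_\theta$ for all $N$.*

**Proof.** If $\theta'$ first differs from $\theta$ at digit $j$, then $\rho_j/2\le|t_{\theta'}-t_\theta|\le2\rho_j$. So a point as in (i) requires $\xi(j)=*$ for some $j$ with $d/20<\rho_j\le4d$. There is at most one such $j$, which proves (i).

For (ii), draw $\theta$ by fair coin tosses. W.p. 1 infinitely many digits are erased in all of $\xi_1,\dots,\xi_N$. Given the sample and the auxiliary variables, these digits of $\theta$ are independent and fair. As $\theta\mapsto t_\theta$ is injective, the conditional distribution of $t_\theta$ has no atoms. Hence $\Pr\{\hat t_N=t_\theta\}=0$ for each $N$. By Fubini's theorem, almost every $\theta$ has the required property. □

**Proof of Theorem 3.** Choose $d_j\le1/j$ with $2^jh(d_j)d_j^{k-n}\le1/j$, and then choose the scales so that also $2\rho_{j+1}\le d_j$. Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$, and place $K_\xi$ and $t_\theta$ on the first axis of $\mathbb R^k$.

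For $y\notin K_\xi$, let $\mathcal A_0(y,\xi)$ be the convex hull of the vectors $(y-p)/\|y-p\|$, where $p$ ranges over the points of $K_\xi$ nearest to $y$. For $y\in K_\xi$, let it be the unit ball of $\mathbb R^k$. Take a continuous $\chi:\mathbb R^{n-k}\to[0,1]$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Define
$$\mathcal A(x,\xi):=\big(\chi(z)\mathcal A_0(y,\xi)\big)\times\{z\}.$$
For $k=n$ this is simply $\mathcal A_0$. The mapping is bounded and jointly upper semicontinuous, so (A) holds.

(a) Let $W:=\bigcup_{i\le n}K_{\xi_i}\times\{\|z\|\le2\}$. Let $M$ be the countable set consisting of $\pm3$ and the midpoints of the bounded gaps of the sets $K_{\xi_i}$. Outside $W$, each $\mathcal A(x,\xi_i)$ is a point or a segment parallel to the first axis, and it is a point unless $x_1\in M$. Hence a point of $Z_j\setminus W$ has at least $j$ coordinates in $M$. Thus $Z_j\setminus W$ lies in countably many flats of dimension $n-j$.

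The set $W$ lies in the interior of $\mathcal X$, and $\dim\mathcal G\le k$ on $W$. So $W$ misses $Z_j$ for $j>k$. For $j<k$, it lies in a flat of dimension $n-k+1\le n-j$. This proves the assertion for $j\ne k$.

For every $j$, the set of all $t_\theta$ is covered by $2^j$ intervals of length $d_j$. Thus $W$ is covered by $O(2^jd_j^{k-n})$ balls of radius $d_j$, and so is any bounded part of an $(n-k)$-dimensional flat. Therefore $\mathcal H^h(Z_k)=0$.

(b) By Lemma 3(ii), it suffices to show that $R(x)\ge1/2$ whenever $y\ne t_\theta$. We find a unit vector $w$ with $\langle\nu,w\rangle\ge0$ for all $\nu\in\mathcal N_{\mathcal X}(x)$ and $\langle a,w\rangle\ge1/2$ for all $a\in\mathcal E(x)$.

If $\|z\|>1$, take $w=(0,z)/\|z\|$. Otherwise put $d:=\|y-t_\theta\|$ and $w:=(y-t_\theta,0)/d$. The condition on normals holds because $(t_\theta,z)\in\mathcal X$. A nearest point $p\in K_\xi$ satisfies $\|y-p\|\le d$, and hence $\|p-t_\theta\|\le2d$. On the event of Lemma 3(i) it follows that $\|p-t_\theta\|\le d/10$, and then $\langle a,w\rangle\ge9/10$ for all $a\in\mathcal A(x,\xi)$. Off that event, $\langle a,w\rangle\ge-1$. Thus every $a\in\mathcal E(x)$ satisfies $\langle a,w\rangle\ge\frac45\cdot\frac9{10}-\frac15>\frac12$. □

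## 3. Subdifferentials and almost monotone mappings

Singular sets of monotone mappings are known to satisfy the bounds in (S); see Alberti and Ambrosio [1]. The next theorem adapts the usual Lipschitz graph argument so that it allows signed combinations. Generalized gradients and regularity are meant in the sense of Clarke [5].

**Theorem 4.** *Suppose* (A) *holds and each $\mathcal A(\cdot,\xi)$ is a finite sum*
$$\psi(x)+\sum_lc_l(x)\mathcal M_l(x),$$
*whose terms may all depend on $\xi$. Here $\psi:\mathcal X\to\mathbb R^n$ and $c_l:\mathcal X\to\mathbb R$ are continuous, with no sign restriction on $c_l$. Each $\mathcal M_l:\mathcal X\to\mathfrak C_n$ is either monotone, or the generalized gradient of a function that is Lipschitz near $\mathcal X$ and regular at every point of $\mathcal X$. Then* (S) *holds, and hence so does* (2.2).

**Proof.** Say that $\mathcal M:\mathcal X\to\mathfrak C_n$ has *normal jumps* if, for every $\varepsilon>0$, the set $\mathcal X$ is a countable union of sets $Q$ such that
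$$|\langle b-b',y-x\rangle|\le\varepsilon\|y-x\|\qquad\text{for all }x,y\in Q,\ b,b'\in\mathcal M(x).\tag{3.1}$$
Single valued maps have this property. It is preserved by sums and by multiplication by bounded real functions.

Let $\mathcal M=\partial g$ with $g$ regular. For each $x$ there is an integer $m$ such that
$$g(y)\ge g(x)+\langle b,y-x\rangle-\varepsilon\|y-x\|\qquad\text{for all }b\in\partial g(x),\ \|y-x\|\le1/m.$$
Group the points with the same $m$ into countably many sets of diameter at most $1/m$. On each of them,
$$\langle b''-b,y-x\rangle\ge-2\varepsilon\|y-x\|\qquad\text{for }b\in\mathcal M(x),\ b''\in\mathcal M(y).$$
For monotone $\mathcal M$ this holds on all of $\mathcal X$. Since $\mathfrak C_n$ is separable, we can subdivide further so that $\mathbb H(\mathcal M(x),\mathcal M(y))\le\varepsilon$ on each piece. Choosing $b''$ within $\varepsilon$ of $b'$, and then exchanging $b$ and $b'$, gives (3.1) with $3\varepsilon$ in place of $\varepsilon$.

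It follows that $\mathcal M(x):=\sum_{i\le n}\mathcal A(x,\xi_i)+(\mathcal N_{\mathcal X}(x)\cap\mathcal B)$ has normal jumps. Moreover, $\dim\mathcal M(x)=\dim\mathcal G(x)$. If $x\in Z_k$, then $\mathcal M(x)-\mathcal M(x)$ contains $V(x)\cap\delta\mathcal B$ for some $k$-dimensional subspace $V(x)$ and some rational $\delta>0$.

Fix $\delta$. Cover the corresponding points by countably many sets $Q$ such that (3.1) holds with $\varepsilon=\delta/4$, and $\|\Pi_{V(x)}-\Pi_V\|\le1/4$ on $Q$ for one $k$-dimensional subspace $V$. Here $\Pi_V$ denotes the orthogonal projection onto $V$. Then $\|\Pi_V(y-x)\|\le\|y-x\|/2$ for $x,y\in Q$. So $Q$ is a Lipschitz image of a bounded subset of $V^\perp$, and $\mathcal H^{n-k}(Q)<\infty$. □

We turn to a bound that is uniform in $P$. Suppose that, for some $r>0$ and $\eta\ge0$,
$$\langle a-a',x-x'\rangle\ge-\eta\|x-x'\|\tag{3.2}$$
whenever $\|x-x'\|\le r$, $a\in\mathcal A(x,\xi)$ and $a'\in\mathcal A(x',\xi)$. This is a quantitative form of Spingarn's strict submonotonicity [13]. Its error term is of first order, so in general it cannot be removed by adding a multiple of the identity.

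**Theorem 5.** *Suppose* (A) *holds with $\kappa\equiv1$, and* (3.2) *holds. Let $\Delta:=\operatorname{diam}\mathcal X$, $\alpha\in(0,1)$ and $N>n$. There is an estimator $\tilde x_N$, depending on $r$ and $\alpha$, such that for every $P$, with probability at least $1-\alpha$,*
$$R(\tilde x_N)\le Cn^{3/2}\eta+Cn^2\sqrt{\frac{\log\big(2n(1+\Delta/r)/\alpha\big)}N},\tag{3.3}$$
*where $C$ is an absolute constant.*

The idea is to let the sample measure the size of the set of approximate solutions, however small it is. We then cut across that set by a disc, which lowers the dimension at little cost in the residual.

**Proof.** Inequality (3.2) passes to $\mathcal E$ and to sample averages, and it survives the addition of a normal cone. For nonempty convex compact $Y\subset\mathcal X$ put $R^Y(x):=\operatorname{dist}(0,\mathcal E(x)+\mathcal N_Y(x))$. We use two standard facts.

- For closed convex sets with $0\in\operatorname{int}(Y-\Gamma)$, one has $\mathcal N_{Y\cap\Gamma}=\mathcal N_Y+\mathcal N_\Gamma$ [10, Section 23].
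- The mean of $m$ iid vectors of norm at most one deviates from its expectation by more than $t$ with probability at most $2e^{-mt^2/8}$ [9, Theorem 3.5].

*Step 1: the estimator.* Form $n+1$ batches of size $m:=\lfloor N/(n+1)\rfloor$, and put
$$\delta:=\sqrt{8m^{-1}\log(12n^2/\alpha)},\qquad\gamma:=\frac1{6\sqrt n}.$$
We construct a forest of convex sets. Its roots, of depth $0$, are the sets $\mathcal X\cap B_{r/2}(q_0)$, where $q_0$ ranges over an $(r/4)$-net in $\mathcal X$ with at most $(1+8\Delta/r)^n$ points.

Let $Y$ be a node of depth $i<n$, and let $\mathcal S$ be the average of $\mathcal A$ over batch $i+1$. The set
$$\hat\Sigma:=\{y\in Y:\operatorname{dist}(0,\mathcal S(y)+\mathcal N_Y(y))\le\delta\}$$
is nonempty and compact. Record a candidate $q\in\hat\Sigma$, and put $D:=\operatorname{diam}\hat\Sigma$ and $s:=\gamma D/2$. If $D=0$, the node has no children. Otherwise its children are the nonempty sets $Y\cap\Gamma(c,w)$, where
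$$\Gamma(c,w):=\{y:\langle y-c,w\rangle=0,\ \|y-c\|\le\gamma s\}.$$
Here $c$ ranges over a $\gamma^2s$-net of $B_{2D}(q)$, obtained by scaling and translating a fixed net, and $w$ ranges over a fixed $\gamma$-net in the unit sphere. There are at most $(Cn^2)^n$ children. At depth $n$, record a point of $Y$ and stop.

The number $M$ of candidates is bounded by a constant $M_0$ with
$$\log M_0\le Cn^2\log\big(2n(1+\Delta/r)\big).\tag{3.4}$$
Let $\tilde x_N$ be the candidate with the smallest sample residual on $\mathcal X$, computed from the last batch. Here and below, points of compact sets are chosen lexicographically, which makes them Borel functions of the sample.

*Step 2: the sample finds a usable scale.* Fix a node $Y$ of depth $i<n$ and condition on the first $i$ batches. Note that $\operatorname{diam}Y\le r$. Put
$$\lambda:=2\sqrt n(2\delta+\eta),\qquad\mu:=\lambda+\eta\le4\sqrt n(\delta+\eta).$$
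For $v\in\{0,\pm\lambda e_1,\dots,\pm\lambda e_n\}$ choose $z_v\in Y$ with $v\in\mathcal E(z_v)+\mathcal N_Y(z_v)$. Let $\ell:=\max_v\|z_v-z_0\|$. Call $Y$ *good* if
$$\operatorname{dist}\big(v,\mathcal S(z_v)+\mathcal N_Y(z_v)\big)\le\delta$$
for all these $v$. Applying the concentration inequality to one selection at each $z_v$, we see that $Y$ fails to be good with conditional probability at most $2(2n+1)e^{-m\delta^2/8}\le\alpha/(2n)$.

Suppose $Y$ is good. Then $z_0\in\hat\Sigma$. For $y\in\hat\Sigma$, inequality (3.2) for $\mathcal S+\mathcal N_Y$ gives
$$\langle v,y-z_v\rangle\le(2\delta+\eta)\|y-z_v\|.$$
Put $d:=\|y-z_0\|$, and choose $v$ with $\langle v,y-z_0\rangle\ge\lambda d/\sqrt n$. We obtain $d/\sqrt n-\ell\le(d+\ell)/(2\sqrt n)$, so $d\le3\sqrt n\,\ell$. Hence $D\le6\sqrt n\,\ell$, that is,
$$2s\le\ell.\tag{3.5}$$
If $D=0$, then $q=z_0$ and $R^Y(q)=0$.

*Step 3: lowering the dimension.* Suppose $Y$ is good and $D>0$. We claim that some child $Y'$ satisfies $\dim Y'<\dim Y$ and
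$$\Big(1-\frac1{2n}\Big)R^Y(x)^2\le R^{Y'}(x)^2+1152\,n\mu^2\qquad\text{for all }x\in Y'.\tag{3.6}$$

Let $z$ be one of the points $z_v$ at distance $\ell$ from $z_0$. Put $u:=(z-z_0)/\ell$ and $p:=z_0+su$. Then $p\in B_{2D}(q)$, and by (3.5) the segment $[p-su,p+su]$ lies in $Y$. Choose net points with $\|c-p\|\le\gamma^2s$ and $\|w-u\|\le\gamma$. Put $\Gamma:=\Gamma(c,w)$ and $Y':=Y\cap\Gamma$.

Since $\langle u,w\rangle\ge1/2$, the segment crosses the hyperplane of $\Gamma$ transversally, at an interior point within $3\gamma^2s<\gamma s$ of $c$. Therefore $Y'\ne\emptyset$, $\dim Y'<\dim Y$ and $0\in\operatorname{int}(Y-\Gamma)$.

Let $x\in Y'$. By the sum rule there is $b\in\mathcal E(x)+\mathcal N_Y(x)$ with $\operatorname{dist}(-b,\mathcal N_\Gamma(x))=R^{Y'}(x)$. Let $\nu$ be the projection of $-b$ onto the cone $\mathcal N_\Gamma(x)$. Then
$$\|b\|^2=R^{Y'}(x)^2+\|\nu\|^2.\tag{3.7}$$
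This cone is contained in $\mathbb Rw+\mathbb R_+(x-c)$, and $x-c\perp w$. Put $\beta:=\langle b,c-x\rangle/(\gamma s)$. Then $|\beta|\le\|b\|$, and
$$\|\nu\|\le|\langle b,w\rangle|+\max\{\beta,0\}\le|\langle b,u\rangle|+\gamma\|b\|+\max\{\beta,0\}.\tag{3.8}$$

Since $\|x-z_0\|\le2s$, inequality (3.2) for $\mathcal E+\mathcal N_Y$ gives
$$\langle b,z_0-x\rangle\le2\mu s,\qquad\langle b,z-x\rangle\le\mu(\ell+2s).$$
The first inequality, and the average of the two with weights $1-2s/\ell$ and $2s/\ell$, show that $\langle b,p\pm su-x\rangle\le4\mu s$ for both signs. As $\|c-p\|\le\gamma^2s$, it follows that
$$|\langle b,u\rangle|+\gamma\beta\le4\mu+\gamma^2\|b\|.$$
If $\beta\ge0$, this gives $|\langle b,u\rangle|+\beta\le4\mu/\gamma+\gamma\|b\|$. If $\beta<0$, it gives $|\langle b,u\rangle|\le4\mu+2\gamma\|b\|$. In both cases (3.8) yields $\|\nu\|\le4\mu/\gamma+3\gamma\|b\|$. Hence
$$\|\nu\|^2\le1152\,n\mu^2+\frac{\|b\|^2}{2n}.$$
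Together with (3.7) and $R^Y(x)\le\|b\|$, this proves (3.6).

*Step 4: some candidate has a small residual.* Let $x^*$ solve (1.1). Choose a root $Y_0=\mathcal X\cap B_{r/2}(q_0)$ with $\|q_0-x^*\|\le r/4$, and follow the children supplied by Step 3. With probability at least $1-\alpha/2$, all nodes of depth less than $n$ on this branch are good. The branch then ends either at a good node with $D=0$, or at depth $n$, where the node is a single point. In both cases the last node $Y$ has a candidate $q$ with $R^Y(q)=0$. Iterating (3.6) and using $(1-1/(2n))^n\ge1/2$, we get
$$\rho:=R^{Y_0}(q)\le48n\mu.$$

By the sum rule, there are $b\in\mathcal E(q)+\mathcal N_{\mathcal X}(q)$ and a normal $\nu$ to $B_{r/2}(q_0)$ at $q$ with $\|b+\nu\|=\rho$. We have $\|q-x^*\|\le3r/4$ and $\langle\nu,q-x^*\rangle\ge\|\nu\|r/4$. By (3.2), also $\langle b,q-x^*\rangle\ge-\eta\|q-x^*\|$. These inequalities give $\|\nu\|\le3(\rho+\eta)$. Therefore
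$$R(q)\le4\rho+3\eta\le Cn^{3/2}(\delta+\eta).\tag{3.9}$$

*Step 5: selection.* Let $\hat R$ be the sample residual of the last batch. For a fixed $x$,
$$\Pr\{|\hat R(x)-R(x)|>t\}\le3e^{-mt^2/8}.$$
For the upper deviation, apply the concentration inequality to a selection that realizes $R(x)$. For the lower deviation, assume $R(x)>0$, and let $u$ be the unit vector along the shortest element of $\mathcal E(x)+\mathcal N_{\mathcal X}(x)$. Then $\langle u,\cdot\rangle\ge0$ on $\mathcal N_{\mathcal X}(x)$. Hence $\hat R(x)$ is at least the batch mean of $\min_{a\in\mathcal A(x,\xi)}\langle u,a\rangle$. This variable has expectation at least $R(x)$, and Hoeffding's inequality applies.

The candidates are independent of the last batch. So, with probability at least $1-\alpha/2$, the residual of $\tilde x_N$ exceeds that of the best candidate by at most $2\sqrt{8m^{-1}\log(6M_0/\alpha)}$. Combining this with (3.4) and (3.9) proves (3.3). □

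**Remark 2.** The linear dependence on $\eta$ cannot be improved. For $0<\eta\le2$, multiply the example of Theorem 3 with $k=n$ by $\eta/2$. The result satisfies (3.2) for every $r$, and for every estimator there is a distribution under which the residual is at least $\eta/4$ w.p. 1. We do not claim that the powers of $n$ in (3.3) are optimal. For exactly monotone mappings, [3] gives a better dependence on $n$.

## 4. Applications to stochastic optimization and games

Let $F(x,\xi)$ be a Carathéodory function with finite expectation $f(x)$. Suppose that $F(\cdot,\xi)$ is Lipschitz on a fixed neighborhood of $\mathcal X$ with an integrable constant, and is regular at every point of $\mathcal X$. Then $\mathbb E[\partial F(x,\xi)]=\partial f(x)$ [5, Theorem 2.7.2]. Let $\psi(x,\xi)$ be any integrably bounded Carathéodory vector field. Theorems 2 and 4, applied to $\mathcal A=\psi+\partial F$, give
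$$\operatorname{dist}\big(0,\ \bar\psi(\hat x_N)+\partial f(\hat x_N)+\mathcal N_{\mathcal X}(\hat x_N)\big)\to0\quad\text{w.p. 1},$$
where $\bar\psi(x):=\mathbb E[\psi(x,\xi)]$. This covers such stochastic hemivariational inequalities with no monotonicity assumption. For $\psi=0$, it concerns the stationarity condition of [12, Section 4] without enlargement.

For a rate, let $F(x,\xi)=H(c(x,\xi),\xi)$, where $H(\cdot,\xi)$ is convex and $1$-Lipschitz. Suppose $c(\cdot,\xi)$ is continuously differentiable, $\|\nabla c\|\le1$, and
$$\|\nabla c(x,\xi)-\nabla c(x',\xi)\|\le L\|x-x'\|^\beta$$
for some $\beta\in(0,1]$. When $\beta<1$, such functions need not be weakly convex. The chain rule and the monotonicity of $\partial H$ give (3.2) for $\partial F$ with $\eta=2Lr^\beta$. Taking $r=N^{-1/(2\beta)}$ and $\alpha=1/N$ in Theorem 5, we obtain
$$\operatorname{dist}\big(0,\partial f(\tilde x_N)+\mathcal N_{\mathcal X}(\tilde x_N)\big)=O\big(\sqrt{\log N/N}\big)$$
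with probability at least $1-1/N$, uniformly in $P$.

Finally, consider a game in which player $i$ chooses $x_i$ in a convex compact set to minimize $\mathbb E[F_i(x,\xi)]$, with $F_i$ convex in $x_i$. Under the usual integrability assumptions, its Nash equilibria are the solutions of (1.1) for $\mathcal A=\prod_i\partial_{x_i}F_i$. Suppose (A) holds and each $F_i$ is the sum of a continuously differentiable function of $x$ and a finite convex function of $x_i$ alone. Then Theorem 4 applies. If the nonsmooth terms couple the players, however, condition (S) can fail, and the conclusion can fail with it.

**Theorem 6.** *There are a two-player game on $[-3,3]^2$ satisfying* (A) *and a family of distributions $P_\theta$ with the following properties. Each $F_i(\cdot,\xi)$ is the maximum of two convex $C^\infty$ functions of $(x_1,x_2)$. Under each $P_\theta$ the game has exactly one Nash equilibrium. For every sequence of estimators $\hat x_N$ there is a $\theta$ such that, under $P_\theta$, w.p. 1 we have $R(\hat x_N)\ge1/2$ for all $N$.*

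**Proof.** Use the sets $K_\xi$ and the distributions $P_\theta$ of Lemma 3, and let $\phi(t):=e^{-1/t^2}$ for $t>0$. Define $g(t,\xi):=0$ on $K_\xi$. On each bounded gap $(a,b)$ of $K_\xi$, put
$$g(t,\xi):=(a+b-2t)\,\phi(t-a)\,\phi(b-t).$$
To the right of $K_\xi$ put $g:=\phi(t-\max K_\xi)$, and to the left put $g:=-\phi(\min K_\xi-t)$.

Off $K_\xi$, each derivative of $g(\cdot,\xi)$ is bounded and is $O(\operatorname{dist}(t,K_\xi)^2)$, uniformly in $\xi$. Hence $g(\cdot,\xi)$ is $C^\infty$, and $|g''|\le2c$ for some constant $c$. The function $g$ is jointly Borel. If $t\notin K_\xi$ has a unique nearest point $p\in K_\xi$, then $g(t,\xi)$ has the sign of $t-p$. Let
$$F_1(x,\xi):=|x_1-x_2+g(x_2,\xi)|+cx_2^2,\qquad F_2(x,\xi):=|x_2-x_1|.$$
Each is the maximum of two convex $C^\infty$ functions. With $\operatorname{Sign}:=\partial|\cdot|$, we have
$$\mathcal A(x,\xi)=\operatorname{Sign}\big(x_1-x_2+g(x_2,\xi)\big)\times\operatorname{Sign}(x_2-x_1),$$
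so (A) holds.

If $x_2\ne x_1$, the second component of $\mathcal A$ is $\pm1$. The second component of a normal vector is zero or has the same sign. Hence $R(x)\ge1$.

Suppose $x_1=x_2=t\ne t_\theta$, and apply Lemma 3(i) with $d=|t-t_\theta|$. With probability at least $4/5$, every point of $K_\xi$ nearest to $t$ lies within $d/10$ of $t_\theta$. The nearest point is then unique, and $g(t,\xi)$ has the sign of $t-t_\theta$. So the first component of every element of $\mathcal E(x)$ has this sign and has absolute value at least $3/5$. Again a normal vector cannot reduce it.

Thus $R\ge1/2$ everywhere except at $(t_\theta,t_\theta)$. That point is an equilibrium, since $g(t_\theta,\xi)=0$ w.p. 1. Lemma 3(ii) completes the proof. □

In this game the values of $\mathcal A$ are two-dimensional along a diagonal copy of the uncountable set $K_\xi$, so (S) fails for $k=2$. By Theorem 1, the equilibria of the sample average games converge to the true equilibrium. Yet no estimator satisfies the equilibrium conditions to within $1/2$ for all $P_\theta$, whatever the sample size.

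## References

[1] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.

[2] F. Areces, J. Duchi, M. Sommers, Finding a stationary point of a stochastic convex problem, arXiv:2607.06883, 2026.

[3] F. Areces, J.C. Duchi, M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798, 2026.

[4] Z. Artstein, R.A. Vitale, A strong law of large numbers for random compact sets, Ann. Probab. 3 (1975) 879–882.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] H. Federer, Geometric Measure Theory, Springer-Verlag, New York, 1969.

[7] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, Princeton, 1941.

[8] A.S. Kechris, Classical Descriptive Set Theory, Springer-Verlag, New York, 1995.

[9] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

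[10] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[11] F. Ruan, Subgradient selection convergence implies uniform subdifferential set convergence: and other tight convergences rates in stochastic convex composite minimization, arXiv:2405.10289.

[12] A. Shapiro, H. Xu, Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl. 325 (2007) 1390–1399.

[13] J.E. Spingarn, Submonotone subdifferentials of Lipschitz functions, Trans. Amer. Math. Soc. 264 (1981) 77–89.

[14] P. Terán, On a uniform law of large numbers for random sets and subdifferentials of random functions, Statist. Probab. Lett. 78 (2008) 42–49.

[15] L. Tian, J.O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568, 2025.

[16] L. Tian, J.O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411, 2026.
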